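\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ax}[theorem]{Property}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Exact Limits of the Centric and Motion Consistency Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transformations that preserve a clustering turn one labeled data set into many, which is useful for testing clustering algorithms. For this purpose K{\l}opotek and K{\l}opotek replaced Kleinberg's consistency axiom in Euclidean space by centric consistency and motion consistency. They showed that these axioms are compatible with scale-invariance and $k$-richness: $k$-means satisfies all four, once the distances between cluster centers are increased by $4R$, where $R$ is the largest cluster radius.

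We determine how far this theorem extends. For $n$ points in dimension at least two and $k<\ell\le n$, $k$-richness can be strengthened to richness on all partitions with $k$ to $\ell$ clusters if and only if $\ell\le\lceil n/2\rceil$. More generally, we characterize the families of partitions with more than $k$ clusters that can be added to the range. For $k=1$ the range can contain all but a fraction $n^{-(1/2-o(1))n}$ of the partitions, and no increase of distances is needed. For $k$-means itself we reduce $4R$ to $2R$ when $k=2$ and to $(2+\sqrt2)R$ when $k\ge3$. Both constants are best possible.
\end{abstract}

\section{Introduction}

To test a clustering algorithm one needs data whose correct partition is known, and such data are costly to obtain. An axiom which says that a transformation leaves the partition unchanged supplies new test cases from old ones. The more partitions an axiomatic system admits, and the more transformations it allows, the more useful it is in this role.

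The best known system, that of Kleinberg \cite{Kle}, is contradictory. K{\l}opotek and K{\l}opotek \cite{KK} argued that its consistency axiom is also too rigid in a space of fixed dimension. They replaced it by two axioms. Centric consistency allows a cluster to shrink towards its gravity center, and motion consistency allows clusters to move rigidly while gaps between them are kept. Their main theorem says that these two axioms, scale-invariance and $k$-richness can hold together.

That theorem fixes the number of clusters, and it allows motion only after all distances between centers have grown by four cluster radii. We find the exact extent to which each restriction can be relaxed. Theorem~\ref{thm:main} shows that there is just one obstacle to enlarging the range of the clustering function, and Corollary~\ref{cor:interval} turns this into a sharp bound on the number of clusters. Theorem~\ref{thm:free} removes the need to spread the clusters when the one-cluster partition is an allowed answer. Theorem~\ref{thm:gap} gives the optimal spreading for $k$-means.

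The results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:neg}--\ref{sec:pos}.

\section{Previous Work}\label{sec:prev}

A clustering function is \emph{rich} if its range contains every partition, and \emph{$k$-rich} if its range consists of the partitions into $k$ clusters. It is \emph{consistent} if its output does not change when distances inside clusters decrease and distances between clusters increase. Kleinberg \cite{Kle} proved that the ranges of scale-invariant consistent functions are exactly the antichains under refinement. \emph{Outer-consistency} is the special case of consistency in which distances inside clusters stay fixed. Ackerman, Ben-David and Loker \cite{ABL} showed that it already contradicts richness and scale-invariance. Our impossibility proof adapts the idea of these two papers, which is to transform two inputs into a common third one.

Our starting point consists of the following results of \cite{KK}.
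\begin{itemize}
\item An optimal $k$-means partition with cluster radii at most $R$ stays optimal under rigid motions of its clusters, provided that every distance between centers exceeds its original value by at least $4R$.
\item With gaps of this size, $k$-means is $k$-rich, scale-invariant, centric-consistent and motion-consistent.
\item \emph{$k{\downarrow}$-near-richness}, that is richness on the partitions with at most $k$ clusters, is stated to be compatible with the other axioms when motion consistency is replaced by a hierarchical version. In that version clusters move only inside the ball of their parent in a cluster tree.
\end{itemize}

Several related papers let the number of clusters vary. In \cite{Disc} there is a nearly rich, scale-invariant and centric-consistent function. The same paper states richness together with motion consistency for a variant of $k$-means that returns widely separated clusterings, with small clusters excluded. This is the closest predecessor of Theorem~\ref{thm:free}. The papers \cite{Rich,Wide} likewise treat well separated data and partitions without one-element clusters. From these three papers we take the idea of returning separated clusters that cannot be separated further. Our functions are defined on all data sets, and we determine exactly when small clusters cause a contradiction.

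K{\l}opotek \cite{Set} proved that shrinking a subset of a cluster preserves $k$-means optimality. We use this result in a form that also controls ties (Lemma~\ref{lem:shrink}). Separation conditions that certify $k$-means optimality are given in \cite{Awa,Li}, among others. The price per cluster in Lemma~\ref{lem:price} plays the role of the multiplier for the number of clusters in their dual certificates.

\section{Preliminaries}\label{sec:prelim}

Let $S=\{1,\dots,n\}$ with $n\ge2$. A \emph{data set} is an injective map $X:S\to\mathbb{R}^m$, $i\mapsto x_i$. Throughout, $m\ge2$ is fixed. A \emph{clustering function} $f$ assigns a partition of $S$ to every data set. Let $\Pi_k$ be the set of partitions of $S$ into $k$ non-empty clusters. A one-element cluster is a \emph{singleton}.

For non-empty $C\subseteq S$ let $\mu(C)$ be its gravity center, and put
\[
r(C)=\max_{i\in C}\|x_i-\mu(C)\|,\qquad Q(C)=\sum_{i\in C}\|x_i-\mu(C)\|^2 .
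\]
For a partition $\Gamma$ of $S$, or of a subset of $S$, put
\[
Q(\Gamma)=\sum_{C\in\Gamma}Q(C),\quad R(\Gamma)=\max_{C\in\Gamma}r(C),\quad
d(\Gamma)=\min_{\substack{A,B\in\Gamma\\A\ne B}}\|\mu(A)-\mu(B)\|,
\]
with $d(\Gamma)=\infty$ if there is one cluster. A subscript names the data set when needed. An \emph{optimal $k$-partition} minimizes the $k$-means cost $Q$ over $\Pi_k$.

\begin{definition}
The \emph{shape} of $C$ in $X$ is the restriction of $X$ to $C$, up to translation, rotation and positive scaling. A \emph{centric transformation} of $C$ replaces $x_i$ by $\mu(C)+\lambda(x_i-\mu(C))$ for all $i\in C$, where $0<\lambda\le1$. A \emph{rearrangement} of $\Gamma$ applies a separate rotation and translation to each cluster of $\Gamma$.
\end{definition}

The axioms refer to those transformations whose result is again a data set.

\begin{ax}[scale-invariance]
$f(\alpha X)=f(X)$ for all $X$ and all $\alpha>0$.
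\end{ax}

\begin{ax}[centric consistency]
$f(X')=f(X)$ whenever $X'$ arises from $X$ by a centric transformation of a cluster of $f(X)$.
\end{ax}

\begin{ax}[motion consistency]\label{ax:motion}
For every $X$, with $\Gamma=f(X)$, there is a finite $G$ such that $f(X')=\Gamma$ whenever $X'$ arises from $X$ by a rearrangement of $\Gamma$ and $d_{X'}(\Gamma)\ge G$.
\end{ax}

As in \cite{KK}, the gap is fixed before the motion and may depend on the data. Gaps prescribed pair by pair, or between bounded bodies enclosing the clusters, are all respected once $G$ is large.

In \cite{KK} the clusters are first spread and then moved continuously. Requiring continuity makes no difference, because any two rearrangements with $d(\Gamma)\ge G>0$ are joined by a continuous motion that keeps this bound. Indeed, the space of tuples of distinct points in $\mathbb{R}^m$ is path-connected. So we can dilate the centers, move them along a sufficiently magnified path, contract them, and rotate each cluster about its center.

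Our negative result assumes only that some $G$ exists. The positive results give explicit gaps.

\section{Main results}\label{sec:main}

\subsection{The Attainable Richness}

\begin{definition}
A partition $\Gamma$ is a \emph{shattering} of $\Gamma'$ if it arises by breaking some clusters of $\Gamma'$ into singletons. The shattering is \emph{proper} if $\Gamma\ne\Gamma'$. The pair $(\Gamma,\Gamma')$ is a \emph{conflict} if $\Gamma$ is a proper shattering of $\Gamma'$ and every cluster of $\Gamma$ has at most two elements.
\end{definition}

For example, $12|3|4|5$ and $12|345$ form a conflict, whereas $123|4|5$ and $123|45$ do not.

\begin{theorem}\label{thm:neg}
Let $f$ be scale-invariant, centric-consistent and motion-consistent. If $f(X)$ is a proper shattering of $f(X')$, then some cluster of $f(X)$ has different shapes in $X$ and $X'$. In particular, the range of $f$ contains no conflict.
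\end{theorem}
The proof is in Section~\ref{sec:neg}. Our main theorem says that conflicts are the only obstacle to extending $k$-richness.

\begin{theorem}\label{thm:main}
Let $1\le k\le n$ and $\Pi_k\subseteq\PP\subseteq\Pi_k\cup\dots\cup\Pi_n$. There is a scale-invariant, centric-consistent and motion-consistent clustering function with range exactly $\PP$ if and only if $\PP$ contains no conflict.

The function can be chosen to depend only on distances and to return, on every data set, an optimal $k$-partition or a refinement of one.
\end{theorem}
The proof is in Section~\ref{sec:pos}. For $\PP=\Pi_k$ the function is $k$-means, and we recover the theorem of \cite{KK}.

\begin{corollary}\label{cor:interval}
Consider scale-invariant, centric-consistent and motion-consistent clustering functions.
\begin{enumerate}
\item[(a)] For $1\le k<\ell\le n$, such a function with range $\Pi_k\cup\dots\cup\Pi_\ell$ exists if and only if $\ell\le\lceil n/2\rceil$.
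\item[(b)] No such function is rich, but there is one whose range omits at most a fraction $n^{-(1/2-o(1))n}$ of all partitions.
\end{enumerate}
\end{corollary}
The proof is in Section~\ref{sec:pos}. In particular, $\ell{\downarrow}$-near-richness is compatible with ordinary, non-hierarchical motion consistency and the other two axioms exactly when $\ell\le\lceil n/2\rceil$.

\subsection{The Gaps in Motion Consistency}

If the one-cluster partition is allowed, the same ranges are attained under a much stronger form of the axioms. In particular, the gap $d_X(\Gamma)$ already present in the data is enough.

\begin{theorem}\label{thm:free}
Let $\PP$ contain $\{S\}$ and no conflict. There is a scale-invariant clustering function $f$ with range $\PP$, depending only on distances, with the following properties for every $X$ and $\Gamma=f(X)$.
\begin{enumerate}
\item[(a)] If $X'$ arises by applying to each cluster of $\Gamma$ its own similarity of ratio at most $1$, and $d_{X'}(\Gamma)\ge d_X(\Gamma)$, then $f(X')=\Gamma$. Hence $f$ is centric-consistent, motion-consistent and outer-consistent in $\mathbb{R}^m$.
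\item[(b)] $\Gamma$ is the unique optimal $|\Gamma|$-partition of $X$.
\item[(c)] $\Gamma$ can be computed with polynomially many arithmetic operations and membership tests for $\PP$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:pos}. For $k$-means some spreading is unavoidable, and we determine how much.

\begin{theorem}\label{thm:gap}
Put $c_2=2$ and $c_k=2+\sqrt2$ for $k\ge3$. Let $\Gamma=\{C_1,\dots,C_k\}$ be an optimal $k$-partition of $X$, where $2\le k<n$, and let $R=R(\Gamma)$. Let $X'$ arise by a rearrangement of $\Gamma$. Denote the distances between cluster centers by $D_{ij}$ in $X$ and by $D'_{ij}$ in $X'$. If
\[
D'_{ij}\ge D_{ij}+c_kR\qquad\text{for all }i\ne j,
\]
then $\Gamma$ is the unique optimal $k$-partition of $X'$.

For every $k\ge2$ and $c<c_k$ there are such $n$, $X$, $\Gamma$ and $X'$ for which $D'_{ij}\ge D_{ij}+cR$ for all $i\ne j$, but $\Gamma$ is not optimal in $X'$.
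\end{theorem}
The proof is in Section~\ref{sec:kmeans}. No assumption on the cluster sizes is made.

\section{Problems with Richness - Proofs}\label{sec:neg}

\begin{lemma}\label{lem:far}
Let $f$ be as in Theorem~\ref{thm:neg} and let $f(X)=\Gamma$. There is $\varepsilon\in(0,1/2)$ such that $f(Z)=\Gamma$ whenever every cluster of $\Gamma$ has the same shape in $Z$ as in $X$ and $R_Z(\Gamma)\le\varepsilon\,d_Z(\Gamma)$.
\end{lemma}

\begin{proof}
If $\Gamma=\{S\}$, then $Z$ is a scaled rearrangement of $X$ and the claim is immediate. Otherwise take $G>2R_X(\Gamma)$ as in Property~\ref{ax:motion}. Choose $\varepsilon\in(0,1/2)$ with $\varepsilon G\le r_X(C)$ for all non-singleton $C\in\Gamma$.

By scale-invariance we may assume that $d_Z(\Gamma)=G$. Then $r_Z(C)\le r_X(C)$ for all $C\in\Gamma$. Enlarge each cluster of $Z$ about its center to the radius $r_X(C)$. The enlarged clusters lie in disjoint balls, so we get a data set. It is a rearrangement of $X$ with $d(\Gamma)=G$, so $f$ returns $\Gamma$ on it. Shrinking the clusters back one at a time gives $f(Z)=\Gamma$ by centric consistency.
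\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Write $\Gamma=f(X)$ and $\Gamma'=f(X')$, and let $\varepsilon,\varepsilon'$ be their constants from Lemma~\ref{lem:far}. Suppose that every cluster of $\Gamma$ has the same shape in $X$ and $X'$.

Translate the clusters of $\Gamma'$ in $X'$ to get a data set $Z$ with $R_Z(\Gamma')\le\varepsilon'd_Z(\Gamma')$. Then $f(Z)=\Gamma'$, and the clusters of $\Gamma'$ lie in disjoint balls. Let $Z_\lambda$ arise from $Z$ by shrinking every non-singleton cluster of $\Gamma$ with factor $\lambda$. These are also clusters of $\Gamma'$, so $f(Z_\lambda)=\Gamma'$.

The centers of the clusters of $\Gamma$ in $Z_\lambda$ are pairwise distinct and do not depend on $\lambda$. Their shapes are those in $X$, and $R_{Z_\lambda}(\Gamma)\to0$ as $\lambda\to0$. For small $\lambda$, Lemma~\ref{lem:far} therefore gives $f(Z_\lambda)=\Gamma$, a contradiction.

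Since $m\ge2$, a set of at most two elements has only one shape. So the range contains no conflict.
\end{proof}

\section{$k$-means and Motion Consistency - Proofs}\label{sec:kmeans}

If $K$ is the disjoint union of non-empty sets $K_i$ of sizes $w_i$, the usual decomposition of variance gives
\begin{equation}\label{eq:var}
\begin{split}
Q(K)-\sum_iQ(K_i)&=\sum_iw_i\|\mu(K_i)-\mu(K)\|^2\\
&=\frac1{|K|}\sum_{i<j}w_iw_j\|\mu(K_i)-\mu(K_j)\|^2 .
\end{split}
\end{equation}
For two sets this is Ward's merging cost \cite{Ward},
\[
\omega(A,B)=\frac{|A||B|}{|A|+|B|}\,\|\mu(A)-\mu(B)\|^2 .
\]
For $\emptyset\ne P\subsetneq C$ it can be written as
\begin{equation}\label{eq:split}
\omega(P,C\setminus P)=\frac{|P|\,\|\mu(P)-\mu(C)\|^2}{1-|P|/|C|}.
\end{equation}
Let $\gamma(C)$ be the maximum of \eqref{eq:split} over $P$, with $\gamma(C)=0$ for a singleton. It is the largest saving from splitting $C$ in two. Thus $\gamma(C)\le Q(C)$, and for every non-empty $P\subseteq C$,
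\begin{equation}\label{eq:piece}
|P|\,\|\mu(P)-\mu(C)\|^2\le\gamma(C)\Bigl(1-\frac{|P|}{|C|}\Bigr).
\end{equation}

The next two lemmas also hold when points coincide.

\begin{lemma}\label{lem:merge}
If $\Gamma$ is an optimal $k$-partition, then $\gamma(C)\le\omega(A,B)$ for all $A,B,C\in\Gamma$ with $A\ne B$.
\end{lemma}

\begin{proof}
If $C\notin\{A,B\}$, compare $\Gamma$ with the partition that splits $C$ and merges $A$ with $B$.

Otherwise we may assume that $C=A$ and $|A|\ge2$. Let $A=P\cup P'$ be a split that attains $\gamma=\gamma(A)$. Moving $P$ or $P'$ to $B$ cannot lower the cost, so $\omega(P,B)\ge\gamma$ and $\omega(P',B)\ge\gamma$. Apply \eqref{eq:var} to $P,P',B$:
\[
\gamma+\omega(A,B)=\frac{|A|\gamma+(|P|+|B|)\,\omega(P,B)+(|P'|+|B|)\,\omega(P',B)}{|A|+|B|}\ge2\gamma. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:price}
Let $\Gamma$ have clusters $C_i$ with sizes $n_i$ and radii $r_i$, and let $p\ge\max_i\gamma(C_i)$. Suppose that for all $i\ne j$
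\begin{equation}\label{eq:cond}
\|\mu(C_i)-\mu(C_j)\|\ge r_i+r_j+\sqrt{r_i^2+r_j^2+p\Bigl(\frac1{n_i}+\frac1{n_j}\Bigr)} .
\end{equation}
Then $Q(\Delta)+p|\Delta|\ge Q(\Gamma)+p|\Gamma|$ for every partition $\Delta$ of $S$. The inequality is strict if some cluster of $\Delta$ meets two clusters $C_i,C_j$ for which \eqref{eq:cond} is strict.
\end{lemma}

\begin{proof}
Fix $K\in\Delta$. For each non-empty piece $K_i=K\cap C_i$ put
\[
w_i=|K_i|,\quad v_i=\mu(K_i)-\mu(C_i),\quad \rho_i=\|v_i\|^2+\frac p{n_i},\quad e_i=w_i\rho_i .
\]
Let $M(K)$ be the quantity \eqref{eq:var} for these pieces, and let $E(K)=\sum_ie_i$. The fractions $w_i/n_i$, summed over all pieces of all $K$, add up to $|\Gamma|$. Applying \eqref{eq:var} to each $K$ and to each $C_i$ therefore gives
\begin{equation}\label{eq:sum}
Q(\Delta)+p|\Delta|-Q(\Gamma)-p|\Gamma|=\sum_{K\in\Delta}\bigl(M(K)+p-E(K)\bigr).
\end{equation}

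By \eqref{eq:piece} we have $e_i\le p$. Since $\|v_i\|\le r_i$, condition \eqref{eq:cond} gives $\|\mu(K_i)-\mu(K_j)\|^2\ge\rho_i+\rho_j$. Hence
\[
M(K)\ge\frac1{|K|}\sum_{i<j}w_iw_j(\rho_i+\rho_j)=\sum_ie_i\Bigl(1-\frac{w_i}{|K|}\Bigr)\ge E(K)-p .
\]
So every term of \eqref{eq:sum} is non-negative. The term of $K$ is positive if $K$ meets a pair for which \eqref{eq:cond} is strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $p=\max_i\gamma(C_i)$, which is the same in $X$ and $X'$. As $k<n$ and the points are distinct, $p>0$ and $R>0$. Lemma~\ref{lem:merge}, applied in $X$, gives
\begin{equation}\label{eq:pD}
p\Bigl(\frac1{|C_i|}+\frac1{|C_j|}\Bigr)\le D_{ij}^2 .
\end{equation}
In particular, $D_{ij}>0$.

\medskip\noindent\emph{The constant $2+\sqrt2$ suffices.}
By \eqref{eq:pD}, the right side of \eqref{eq:cond} is at most
\[
2R+\sqrt{2R^2+D_{ij}^2}<D_{ij}+(2+\sqrt2)R .
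\]
So \eqref{eq:cond} holds strictly in $X'$ for all pairs. Every $\Delta\in\Pi_k$ other than $\Gamma$ has a cluster that meets two clusters of $\Gamma$. Lemma~\ref{lem:price} gives $Q_{X'}(\Delta)>Q_{X'}(\Gamma)$.

\medskip\noindent\emph{The constant $2$ suffices for $k=2$.}
Let $\Gamma=\{A,B\}$ with sizes $a\le b$, and write $D=D_{12}$, $D'=D'_{12}$ and $h=ab/n$. Then $a\le2h$, and $p\le hD^2$ by \eqref{eq:pD}. We work in $X'$. For a $2$-partition $\{K,S\setminus K\}\ne\Gamma$ put
\begin{gather*}
\alpha=\frac{|K\cap A|}a,\qquad \beta=\frac{|K\cap B|}b,\qquad t=|\alpha-\beta|,\\
U_A=a\alpha(1-\alpha),\qquad U_B=b\beta(1-\beta),\qquad U=U_A+U_B>0 .
\end{gather*}
Let $s_A=\|\sum_{i\in K\cap A}(x'_i-\mu(A))\|$, define $s_B$ likewise, and put $s=s_A+s_B$.

The deviations from $\mu(A)$ sum to zero over $A$, so $s_A\le Ra\min(\alpha,1-\alpha)$. As $t\le\max(\alpha,1-\alpha)$, we get $ts_A\le RU_A$. The same holds for $B$, so
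\begin{equation}\label{eq:ts}
ts\le RU .
\end{equation}
The bound on $s_A$ also gives $s_A^2\le R^2aU_A\le2hR^2U_A$. By \eqref{eq:piece} we have $s_A^2\le hD^2U_A$ and $s_B^2\le hD^2U_B$. Now $\min(D^2,2R^2)\le\sqrt2RD<2RD$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:ss}
s^2\le h\bigl(\min(D^2,2R^2)+D^2\bigr)U<hD(D+2R)U\le hD'(D'-2R)U .
\end{equation}

Since $\mu(A)-\mu(S)=\frac bn(\mu(A)-\mu(B))$, and symmetrically for $B$,
\[
\Bigl\|\sum_{i\in K}(x'_i-\mu(S))\Bigr\|\le htD'+s .
\]
Applying \eqref{eq:var} to the indicator function of $K$ gives $|K|(1-|K|/n)=ht^2+U$. Hence \eqref{eq:split}, \eqref{eq:ts} and \eqref{eq:ss} imply
\[
\omega(K,S\setminus K)\le\frac{(htD'+s)^2}{ht^2+U}
<\frac{h^2t^2D'^2+2hD'RU+hD'(D'-2R)U}{ht^2+U}=hD'^2 .
\]
The last number is $\omega(A,B)$. The cost of a $2$-partition equals $Q(S)$ minus its merging cost, so $\Gamma$ is the unique optimum.

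\medskip\noindent\emph{Sharpness.}
We may assume that $c>0$. We give examples on a line in $\mathbb{R}^m$ in which groups of points coincide. In each example $\Gamma$ is the unique optimum in $X$, it is not optimal in $X'$, and $D'_{ij}>D_{ij}+cR$ for all pairs. These conditions survive a small perturbation of $X$ followed by the same rigid motions, so the points can be made distinct. Let $w$ be a large integer and $\delta=w^{-1/2}$.

Let $k\ge3$, and choose $g\in(0,\sqrt2)$ with $2+g>c$. Use the following $k+2$ groups, where $1\le j\le k-3$.
\begin{center}
\begin{tabular}{l|cccccc}
group&$A_1$&$A_0$&$B_0$&$B_1$&$T$&$T_j$\\\hline
size&$w$&$w^2$&$w^2$&$w$&$1$&$1$\\
in $X$&$-1-\delta$&$-\delta$&$\delta$&$1+\delta$&$\sqrt w+3$&$jw$\\
in $X'$&$-g/2$&$-1-g/2$&$1+g/2$&$g/2$&$\sqrt w+13$&$2jw$
\end{tabular}
\end{center}
Let $\Gamma$ consist of $A=A_0\cup A_1$, $B=B_0\cup B_1$, $T$ and the $T_j$. Then $X'$ is a rearrangement in which $A$ and $B$ are rotated by the angle $\pi$.

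Put $q=\omega(A_0,A_1)=\omega(B_0,B_1)=w^2/(w+1)$. In $X$, every other pair of groups has merging cost greater than $q$:
\begin{itemize}
\item $\omega(A_0,B_0)=2w$ and $\omega(A_1,B_1)>2w$;
\item $\omega(A_0,B_1)=\omega(A_1,B_0)=q(1+2\delta)^2$;
\item merging $T$ with one of these four groups costs at least $\frac w{w+1}(\sqrt w+1)^2$;
\item a merge involving some $T_j$ costs at least $(w-\sqrt w-3)^2/2$.
\end{itemize}
Apply Lemma~\ref{lem:price} with price $q$ to the partition into the $k+2$ groups, whose radii are zero. Every $\Delta\in\Pi_k$ then satisfies $Q_X(\Delta)\ge2q=Q_X(\Gamma)$. Equality forces $\Delta$ to refine $\Gamma$, and so $\Delta=\Gamma$.

We have $R=w/(w+1)$. As $w\to\infty$, the distance between $\mu(A)$ and $\mu(B)$ tends to $0$ in $X$ and to $2+g$ in $X'$. Both centers lie in $[-2,2]$ in both data sets, so every other distance between centers grows by at least $6$. Thus $D'_{ij}>D_{ij}+cR$ for large $w$. However, in $X'$ the partition into $A_0$, $A_1\cup B_1$, $B_0\cup T$ and the $T_j$ costs at most
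\[
\frac{wg^2}2+(\sqrt w+13)^2=\Bigl(1+\frac{g^2}2+o(1)\Bigr)w<2q .
\]

Finally let $k=2$, and choose $g\in(0,1)$ with $1+g>c$. Take groups $A_1,A_0,B$ of sizes $1,w,w$. Place them at $-1-\delta,-\delta,\delta$ in $X$ and at $1,0,1+g$ in $X'$. Let $\Gamma=\{A_0\cup A_1,B\}$, whose cost is $q=w/(w+1)$. In $X$ we have $\omega(A_0,B)=2>q$ and $\omega(A_1,B)=q(1+2\delta)^2>q$. So Lemma~\ref{lem:price} again makes $\Gamma$ the unique optimum. Moreover $R\to1$, $D_{12}\to0$ and $D'_{12}\to1+g$. In $X'$ the partition $\{A_0,A_1\cup B\}$ costs $qg^2<q$.
\end{proof}

We need two more facts about $k$-means. The first is the theorem of \cite{Set}, with the addition that no new optimum can appear.

\begin{lemma}\label{lem:shrink}
Let $\Gamma$ be an optimal $k$-partition of $X$, and let $X'$ arise by a centric transformation of a subset $P$ of one of its clusters. Then $\Gamma$ is optimal in $X'$, and every optimal $k$-partition of $X'$ is optimal in $X$.
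\end{lemma}

\begin{proof}
We have $Q_X(\Delta)=\sum_i\|x_i\|^2-H_X(\Delta)$, where
\[
H_X(\Delta)=\sum_{K\in\Delta}\frac1{|K|}\Bigl\|\sum_{i\in K}x_i\Bigr\|^2
\]
is convex in $X$. Write $X'=\lambda X+(1-\lambda)\bar X$, where $\bar X$ is the average of $X\circ\sigma$ over the permutations $\sigma$ of $S$ that fix $S\setminus P$ pointwise. For $\Delta\in\Pi_k$ we have $H_{X\circ\sigma}(\Delta)=H_X(\sigma\Delta)\le H_X(\Gamma)$. Also $H_{X'}(\Gamma)=H_X(\Gamma)$. Convexity gives
\[
Q_{X'}(\Delta)-Q_{X'}(\Gamma)\ge\lambda\bigl(Q_X(\Delta)-Q_X(\Gamma)\bigr).
\]
Both claims follow because $\lambda>0$.
\end{proof}

\begin{lemma}\label{lem:coarse}
If $|\Gamma|\ge k$ and $d(\Gamma)>10n^{3/2}R(\Gamma)$, then $\Gamma$ refines every optimal $k$-partition.
\end{lemma}

\begin{proof}
Put $R=R(\Gamma)$ and let $\Delta$ be optimal. Suppose that points $x,y$ of one cluster of $\Gamma$ lie in different clusters $K,K'$ of $\Delta$. Put $a=\|x-\mu(K)\|$ and $b=\|y-\mu(K')\|$.

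If $|K|\ge2$, moving $x$ to $K'$ cannot lower the cost, so
\[
\frac{|K|}{|K|-1}\,a^2\le\frac{|K'|}{|K'|+1}\,\|x-\mu(K')\|^2\le(b+2R)^2 .
\]
Hence $(1+\frac1{2n})a\le b+2R$. This also holds if $|K|=1$, since then $a=0$. Adding the symmetric inequality gives $a+b\le8nR$. So $\|\mu(K)-\mu(K')\|\le(8n+2)R\le9nR$, and $\omega(K,K')\le\frac n4(9nR)^2$.

By \eqref{eq:piece} with $|P|=1$ and Lemma~\ref{lem:merge}, every $C\in\Delta$ satisfies $r(C)^2\le\gamma(C)\le\omega(K,K')$. Its diameter is therefore at most $9n^{3/2}R$. Points in different clusters of $\Gamma$ are at distance more than $(10n^{3/2}-2)R\ge9n^{3/2}R$. So $\Delta$ refines $\Gamma$, and it does so properly because it separates $x$ from $y$. Then $k=|\Delta|>|\Gamma|\ge k$, a contradiction.
\end{proof}

\section{Functions with a Prescribed Range - Proofs}\label{sec:pos}

The construction has two ingredients. We first find canonical tight groups in the data. We then let the shapes of the groups decide which partitions may be returned, as Theorem~\ref{thm:neg} requires.

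Put $L=2+\sqrt{2n+2}$, so that $4<L<10n^{3/2}$.

\begin{definition}
A partition $\Gamma$ of a set $E\subseteq S$ is \emph{separated} if $d(\Gamma)>L\,R(\Gamma)$. The partition $\{E\}$ and the partition into singletons are always separated. The set $E$ is \emph{indivisible} if it has no other separated partition. A partition is \emph{atomic} if it is separated and all its clusters are indivisible.
\end{definition}

These notions depend only on ratios of distances within $E$. Sets of at most two elements are indivisible. A non-empty subfamily of a separated partition is a separated partition of its union.

\begin{lemma}\label{lem:atoms}
\begin{enumerate}
\item[(a)] Of any two atomic partitions of $E$, one is a shattering of the other. Hence $E$ has a coarsest atomic partition $\Lambda(E)$, and every atomic partition of $E$ is a shattering of it.
\item[(b)] A centric transformation of a cluster of $\Lambda(E)$ does not change $\Lambda(E)$.
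\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\Gamma$ is separated, then $L>4$ implies that
\begin{equation}\label{eq:threshold}
i,j\text{ lie in one cluster of }\Gamma\iff\|x_i-x_j\|\le2R(\Gamma).
\end{equation}
So if $\Gamma,\Gamma'$ are atomic and $R(\Gamma)\le R(\Gamma')$, then $\Gamma$ refines $\Gamma'$. It induces a separated partition on each cluster of $\Gamma'$. That cluster is indivisible, so it is either kept whole or broken into singletons. The partition into singletons is atomic, so $\Lambda(E)$ exists.

(b) Let $\Lambda=\Lambda_X(E)$, and let $X'$ arise by shrinking a non-singleton $C\in\Lambda$. Centers and shapes are unchanged and no radius grows, so $\Lambda$ is atomic in $X'$. By (a) it is a shattering of $\Lambda'=\Lambda_{X'}(E)$. In particular $C\in\Lambda'$, so the clusters of $\Lambda'$ have the same centers and shapes in $X$ and $X'$.

Suppose that $\Lambda'\ne\Lambda$. Then some $A\in\Lambda'$ consists of at least two singletons of $\Lambda$. Its points have not moved, and
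\[
2r(A)\ge d_X(\Lambda)>L\,r_X(C).
\]
So $r(A)>r_X(C)\ge r_{X'}(C)$, which gives $R_X(\Lambda')=R_{X'}(\Lambda')$. Thus $\Lambda'$ is atomic in $X$ as well. This contradicts the choice of $\Lambda$ as the coarsest atomic partition.
\end{proof}

For $|C|\ge3$ let $\tau(C)$ be the ratio of the largest to the smallest nearest-neighbor distance within $C$. The \emph{code} of $C$ is $\lfloor2n(\tau(C)-1)\rfloor$ if $\tau(C)<3/2$, and $0$ otherwise. Fix a family $\PP$ without conflicts.

\begin{definition}
A partition $\Gamma\in\PP$ is \emph{admissible} in $X$ if all its clusters are indivisible, and the code of each cluster with at least three elements equals the number of singletons of $\Gamma$.
\end{definition}

Admissibility depends only on ratios of distances within each cluster.

\begin{lemma}\label{lem:code}
\begin{enumerate}
\item[(a)] In a given data set, no admissible partition is a proper shattering of another admissible partition.
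\item[(b)] Every $\Gamma\in\PP$ is admissible in some data set with $d(\Gamma)>10n^{3/2}R(\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $\Gamma$ is a proper shattering of $\Gamma'$ and both are admissible. They do not form a conflict, so $\Gamma$ has a cluster with at least three elements. It is also a cluster of $\Gamma'$, so its code equals the number of singletons of both partitions. But $\Gamma$ has more singletons than $\Gamma'$.

(b) Let $\Gamma$ have $s$ singletons. Place each cluster of size $c\ge3$ on a line at
\[
0,\ 1,\ \dots,\ c-2,\ c-2+t,\qquad t=1+\frac s{2n}<\frac32 .
\]
Then $\tau=t$ and the code is $s$.

To see that this cluster is indivisible, take a separated partition of it with a non-singleton part. Its largest radius $\rho$ is at least $1/2$. By \eqref{eq:threshold}, the points $0,\dots,c-2$ lie in one part. If the last point formed a second part, the distance between the two centers would be $\rho+t<4\rho$, contrary to separation. So there is only one part.

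Give the remaining clusters any shape, and translate all clusters far apart.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity is Theorem~\ref{thm:neg}. For sufficiency, fix a linear order on the partitions of $S$ and use it to break all ties. Define $f(X)$ as follows.
\begin{enumerate}
\item Let $\Gamma_0$ be the first optimal $k$-partition of $X$.
\item Let $\Lambda=\bigcup_{E\in\Gamma_0}\Lambda(E)$. Call the admissible shatterings of $\Lambda$ \emph{candidates}.
\item Return the candidate of least cost $Q$. If there is no candidate, return $\Gamma_0$.
\end{enumerate}
This function depends only on distances and is scale-invariant. Its output refines $\Gamma_0$, and it lies in $\PP$ because $\Pi_k\subseteq\PP$.

\medskip\noindent\emph{Step 1: if $\Gamma$ is admissible in $X$ and $d(\Gamma)>10n^{3/2}R(\Gamma)$, then $f(X)=\Gamma$.}
By Lemma~\ref{lem:coarse}, $\Gamma$ refines $\Gamma_0$. It induces an atomic partition on each $E\in\Gamma_0$. So by Lemma~\ref{lem:atoms}(a) it is a candidate.

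Let $\Gamma'$ be another candidate. By Lemma~\ref{lem:code}(a) it is not a shattering of $\Gamma$, so it has a non-singleton cluster $A\notin\Gamma$. Both partitions are shatterings of $\Lambda$. Hence $A\in\Lambda$, and $A$ consists of singletons of $\Gamma$. It follows that
\[
Q(\Gamma')\ge Q(A)\ge\tfrac12d(\Gamma)^2>nR(\Gamma)^2\ge Q(\Gamma),
\]
so $f(X)=\Gamma$. Together with Lemma~\ref{lem:code}(b), this shows that the range of $f$ is $\PP$.

\medskip\noindent\emph{Step 2: both consistency axioms hold when $f(X)=\Gamma_0$.}
If $\Gamma_0$ is a candidate, then $\Gamma_0$ and $\Lambda$ refine each other and so are equal. By Lemma~\ref{lem:code}(a) there is then no other candidate. Thus $f(X)=\Gamma_0$ exactly when there is no candidate other than $\Gamma_0$. This condition depends only on $\Gamma_0$ and the shapes of its clusters.

Centric transformations and rearrangements of $\Gamma_0$ keep these shapes. A centric transformation keeps $\Gamma_0$ as the first optimum, by Lemma~\ref{lem:shrink}. So does a rearrangement with the gaps of Theorem~\ref{thm:gap}. For $k=1$ or $k=n$ no gap is needed, since $\Pi_k$ has one element.

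\medskip\noindent\emph{Step 3: both consistency axioms hold when $f(X)=\Gamma\ne\Gamma_0$.}
Now $\Gamma$ is a candidate. A rearrangement keeps it admissible and keeps $R(\Gamma)$. So Step 1 gives motion consistency with any $G>10n^{3/2}R(\Gamma)$.

Apply a centric transformation to a non-singleton $C\in\Gamma$. Then $C\in\Lambda(E)$ for some $E\in\Gamma_0$. Lemma~\ref{lem:shrink} shows that $\Gamma_0$ is unchanged, and Lemma~\ref{lem:atoms}(b) shows that $\Lambda$ is unchanged. The clusters of $\Lambda$ keep their shapes, so the set of candidates is unchanged too.

The costs of all candidates that contain $C$ fall by the same amount. In every other candidate $C$ is broken into singletons, and the cost does not change. So $\Gamma$ is still the first candidate of least cost.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interval}]
Call a partition \emph{loose} if all its clusters have at most two elements and at least two of them are singletons. The first member of a conflict is loose. A loose partition has at least $2+(n-2)/2=n/2+1$ clusters, which is more than $\lceil n/2\rceil$.

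(a) If $\ell\le\lceil n/2\rceil$, the family contains no loose partition, and Theorem~\ref{thm:main} applies. Otherwise take a partition with $n-\ell$ pairs and $2\ell-n\ge2$ singletons. Merging two singletons gives a partition with $\ell-1\ge k$ clusters, and the two partitions form a conflict.

(b) Part (a) with $k=1$ and $\ell=n$ excludes richness. Theorem~\ref{thm:main} with $k=1$ applies to the family of all partitions that are not loose. The number of loose partitions is at most the number of involutions of $S$, which is $n^{(1/2+o(1))n}$. The number of all partitions is the Bell number, which is $n^{(1-o(1))n}$. For both estimates see \cite[Chapter VIII]{FS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
A partition of $S$ that is admissible and separated is atomic. By Lemmas~\ref{lem:atoms}(a) and~\ref{lem:code}(a) there is at most one such partition. Let $f(X)$ be that partition if it exists, and $\{S\}$ otherwise. This function depends only on ratios of distances, and its range is $\PP$ by Lemma~\ref{lem:code}(b).

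(a) If $\Gamma=\{S\}$, the transformation is a similarity of the whole data set, and $f$ does not change. Otherwise $\Gamma$ is admissible and separated. The transformation keeps it admissible, does not increase $R(\Gamma)$ and does not decrease $d(\Gamma)$. So $f(X')=\Gamma$.

This covers centric transformations and rearrangements. An outer-consistency transformation acts isometrically on each cluster. It does not decrease $d(\Gamma)$, because
\[
\|\mu(A)-\mu(B)\|^2=\frac1{|A||B|}\sum_{i\in A,\,j\in B}\|x_i-x_j\|^2-\frac{Q(A)}{|A|}-\frac{Q(B)}{|B|}.
\]

(b) The case $\Gamma=\{S\}$ is trivial. Otherwise apply Lemma~\ref{lem:price} with $p=nR(\Gamma)^2$. The right side of \eqref{eq:cond} is at most $L\,R(\Gamma)<d(\Gamma)$. So every other partition with $|\Gamma|$ clusters costs strictly more.

(c) By \eqref{eq:threshold}, each separated partition of a set $E$ is one of its at most $|E|$ single-linkage partitions. It suffices to list these for $S$, and then for each of their clusters, and to test separation, codes and membership in $\PP$.
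\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} is a counterpart of Kleinberg's antichain theorem for the axioms of \cite{KK}. Under Kleinberg's consistency no partition in the range may refine another, so nothing can be added to $\Pi_k$. Under centric and motion consistency only conflicts are forbidden.

Other ways around Kleinberg's theorem change the problem differently. Cohen-Addad, Kanade and Mallmann-Trenn \cite{CKM} ask for consistency only when the preferred number of clusters is unchanged. Strazzeri and S\'anchez-Garc\'ia \cite{SS} tie all changes of distances to one monotone function. Kuroda et al.\ \cite{Kur} let the output be a hierarchy. Here the output is a single partition, and each cluster is transformed independently.

The functions we construct are meant to settle what the axioms allow, and they have practical limits. For $k\ge2$ the function of Theorem~\ref{thm:main} needs an exact $k$-means solution, as does the function in \cite{KK}. The function of Theorem~\ref{thm:free} is efficient, but it returns one cluster on data without wide gaps. The codes are artificial, although some such device is forced. By Theorem~\ref{thm:neg}, a function that can return both $\{A,\{i,j\}\}$ and $\{A,\{i\},\{j\}\}$ must use different shapes of $A$ for the two answers.

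Two questions remain open. First, when the function of Theorem~\ref{thm:main} returns more than $k\ge2$ clusters, we guarantee motion consistency only above the gap $10n^{3/2}R$. We do not know whether another function can do with an increase of $O(R)$. Second, our construction requires the range to contain all partitions with its smallest number of clusters. We do not know whether every non-empty family without conflicts is attainable.

\section{Conclusions}

Scale-invariance, centric consistency and motion consistency do not force the number of clusters to be fixed. The range can consist of all partitions with $k$ to $\ell>k$ clusters exactly when $\ell\le\lceil n/2\rceil$, and it can contain almost all partitions, though never all. For generating $k$-means test data by rigid motions, it is enough to increase the distances between centers by $2R$ for two clusters and by $(2+\sqrt2)R$ for more. No smaller constants work.

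\begin{thebibliography}{99}

\bibitem{ABL} M. Ackerman, S. Ben-David and D. Loker. Towards property-based classification of clustering paradigms. In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem{Awa} P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward. Relax, no need to round: integrality of clustering formulations. arXiv:1408.4045, 2014.

\bibitem{CKM} V. Cohen-Addad, V. Kanade and F. Mallmann-Trenn. Clustering redemption -- beyond the impossibility of Kleinberg's axioms. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{FS} P. Flajolet and R. Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.

\bibitem{Kle} J. Kleinberg. An impossibility theorem for clustering. In \emph{Advances in Neural Information Processing Systems}, pages 463--470, 2002.

\bibitem{Set} M. A. K{\l}opotek. A clustering preserving transformation for $k$-means algorithm output. arXiv:2202.10455, 2022.

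\bibitem{Wide} M. A. K{\l}opotek. Wide gaps and Kleinberg's clustering axioms for $k$-means. \emph{Int. J. Appl. Math. Comput. Sci.}, 34(1):135--147, 2024. See also arXiv:2308.03464.

\bibitem{KK} M. A. K{\l}opotek and R. A. K{\l}opotek. Towards continuous consistency axiom. arXiv:2202.06015, 2022.

\bibitem{Rich} M. A. K{\l}opotek and R. A. K{\l}opotek. How to overcome richness axiom fallacy. arXiv:2210.15507, 2022.

\bibitem{Disc} R. A. K{\l}opotek and M. A. K{\l}opotek. On the discrepancy between Kleinberg's clustering axioms and $k$-means clustering algorithm behavior. arXiv:1702.04577, 2017. Journal version in \emph{Machine Learning}, 2023.

\bibitem{Kur} D. Kuroda, M. Dreveton, M. Grossglauser and P. Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.

\bibitem{Li} X. Li, Y. Li, S. Ling, T. Strohmer and K. Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. arXiv:1710.06008, 2017.

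\bibitem{SS} F. Strazzeri and R. J. S\'anchez-Garc\'ia. Possibility results for graph clustering: a novel consistency axiom. arXiv:1806.06142, 2018.

\bibitem{Ward} J. H. Ward. Hierarchical grouping to optimize an objective function. \emph{J. Amer. Statist. Assoc.}, 58:236--244, 1963.

\end{thebibliography}

\end{document}
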